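# Optimal Embeddings for Robust Homography and Multi-View Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace methods for robust geometric vision embed each correspondence in $\mathbb R^D$ so that correct matches span a subspace of dimension $d$. We determine how small $d$ can be for $V\ge2$ uncalibrated views. Write $D=\binom{k+2}{2}^V$ with $k\ge 0$ real. Every measurable embedding under which random mismatches avoid each fixed hyperplane has, in the worst case over the cameras, $d\ge\binom{Vk+2}{2}$ for homographies and $d\ge\binom{Vk+3}{3}-V\binom{k+2}{3}$ for rigid scenes. Segre–Veronese embeddings attain both bounds at every integer $k$. Among real-analytic embeddings they are the only ones to do so, up to linear maps and rescaling, and the bounds hold for almost all cameras. In particular, the epipolar embedding is optimal, whereas the trifocal embedding gives $d=21$ for homographies against an optimum of $10$.

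## 1. Introduction

Fitting a homography or a multi-view tensor to contaminated correspondences can be posed as robust subspace learning. Each correspondence is replaced by a group of $K$ vectors in $\mathbb R^D$, and the model is read from the nullspace of the inlier vectors. The difficulty of this task depends on the relative dimension $d/D$ of the inlier subspace. For data in general position, $d/D$ is the inlier fraction above which the algorithms of [2] and Tyler's M-estimator [3] recover the subspace exactly. Recent work studies this threshold closely [4] and seeks to pass it in fundamental matrix estimation [5].

The ratio $d/D$ depends on the embedding. Ding et al. [1] showed that Dual Principal Component Pursuit (DPCP) can estimate homographies from epipolar or trifocal embeddings in place of homographic ones. This lowers $d/D$ from $8/9$ to $6/9$ for two views and from $26/27$ to $21/27$ for three, and it shrinks the groups. It is natural to ask how much further a better embedding, designed or learned, could go.

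Good constructions are known. Triggs [6] used the tensor product of the image points, and the inlier dimensions of its higher-degree versions are the Hilbert functions in [7, 8]. We know of no lower bound over all embeddings. The closest results are Green's hyperplane restriction theorem [9] and its counterpart for holomorphic maps [10]. These restrict a space of functions to a general linear subspace of one projective space. Here the functions are restricted to special subvarieties of a product of planes, and they need not even be continuous.

This paper shows that the known constructions (§2) are optimal. We prove a lower bound for all measurable embeddings satisfying a weak general position condition, for any group size and any number of views (§3). It is exact when $D=\binom{k+2}{2}^V$ with $k$ an integer, and asymptotically exact for all $D$. For analytic embeddings we also show that it holds for almost every model, identify all cases of equality, and find the ambient dimension that Tyler's estimator needs at a given inlier fraction (§4).

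## 2. Geometry: embeddings and inlier subspaces

### 2.1. General embeddings

**Motion models.** Fix $V\ge2$ and $e\in\{2,3\}$. A *model* is a tuple $P=(P_1,\dots,P_V)$ of $3\times(e+1)$ matrices. It sends a scene point $\xi\in\mathbb R^{e+1}$ to the correspondence $P(\xi)\in(\mathbb R^2)^V$ obtained by dehomogenizing each $P_i\xi$. For $e=2$ the views are related by the homographies $P_iP_1^{-1}$. For $e=3$ they are projective images of a rigid scene.

**Embeddings.** Let $\Omega=\Omega_1\times\dots\times\Omega_V$, where the image domains $\Omega_i\subset\mathbb R^2$ are nonempty, open and convex. An *embedding* is a Borel map $\phi:\Omega\to\mathbb R^{D\times K}$, extended by zero outside $\Omega$. It is *nondegenerate* if
$$\text{for every } b\ne0,\qquad b^\top\phi(z)\ne0\ \text{ for almost every } z\in\Omega. \tag{1}$$
For mismatches with a positive density, (1) follows from the general position assumption of [1, §3.1]. Indeed, if (1) fails, then $D$ mismatches lie in one hyperplane with positive probability.

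**Inlier dimension.** The *rank* of $\phi$ on a set is the dimension of the span of all its columns there. We let $d_e(\phi)$ be the least $d$ with the following property: for almost every $P$, one subspace of dimension $d$ contains the columns of $\phi(P(\xi))$ for almost every $\xi$.

### 2.2. Segre–Veronese embeddings

For real $k\ge0$ put
$$T(k)=\binom{k+2}{2},\qquad B_2(k)=\binom{Vk+2}{2},\qquad B_3(k)=\binom{Vk+3}{3}-V\binom{k+2}{3}.$$
For integer $k$, let $\sigma_k(z)\in\mathbb R^{T(k)^V}$ list the monomials of degree at most $k$ in each view. This is a nondegenerate embedding with $K=1$. In homogeneous coordinates $\sigma_1=x_1\otimes\dots\otimes x_V$, which is the epipolar embedding when $V=2$. The following count is known [7, 8].

**Proposition 1.** *For every integer $k\ge0$, $d_e(\sigma_k)\le B_e(k)$.*

*Proof.* After clearing a common denominator, the entries of $\sigma_k(P(\xi))$ are forms of degree $Vk$ in $\xi$. This settles $e=2$. For $e=3$ they also vanish to order $k$ at each camera center, which is $\binom{k+2}{3}$ conditions per center. For distinct centers these conditions are independent. To see this, fix a center, and for each other center take a linear form vanishing there but not at the fixed one. The product of their $k$th powers, times an arbitrary form of degree $k$, satisfies the conditions at the other centers and has arbitrary derivatives of order below $k$ at the fixed one. □

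For $k\ge1$ the nullspace still encodes the model. Its vectors supported on the nine bilinear monomials of two views form the epipolar nullspace of those views. This gives the fundamental matrix, or the homography by [1, Proposition 1].

## 3. Optimality: a lower bound for all embeddings

**Proposition 2.** *Let $\phi:\Omega\to\mathbb R^{D\times K}$ be a nondegenerate embedding, and write $D=T(k)^V$ with $k\ge0$ real. Then $d_e(\phi)\ge B_e(k)$ for $e=2,3$.*

By Proposition 1 the bound is attained at integer $k$; see Table 1. For other $D$, keep any $D$ coordinates of $\sigma_{\lceil k\rceil}$. Hence, for fixed $V$ and $D\to\infty$,
$$\min_\phi d_2(\phi)\sim V^2D^{1/V},\qquad \min_\phi d_3(\phi)\sim\frac{\sqrt2}{3}(V^3-V)\,D^{3/(2V)}. \tag{2}$$

Table 1: Inlier dimensions of the embeddings in [1], and the minimum over all nondegenerate embeddings with the same $D$. Each minimum is attained with $K=1$.

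| Motion model | $D$ | $d$ in [1] | Minimum $d$ |
|---|---|---|---|
| 2-view rigid body | 9 | 8 ($K=1$) | 8 |
| 3-view rigid body | 27 | 26 ($K=4$) | 17 |
| 2-view homography | 9 | 8 ($K=2$), 6 ($K=1$) | 6 |
| 3-view homography | 27 | 26 ($K=7$), 21 ($K=4$) | 10 |

The proof has three steps. We first let the model degenerate and sample $\phi$ at the vertices of line arrangements, which reduces the problem to one about an array of vectors (§3.1). We then prove a restriction inequality for one view (§3.2). Finally, we combine the views by induction (§3.3).

### 3.1. From embeddings to arrays

A *flag* in an image is a line with a marked point on it. An image point has *level* 0 if it is the marked point, 1 if it is another point of the line, and 2 otherwise. Given a flag in each view, the level of a correspondence is the sum of its $V$ levels.

It is known that models degenerate to the set of correspondences of level at most $e$ [7, 8, 11]. We need a version of this fact for measurable functions. Let $\mathcal G$ be the group of $V$-tuples of invertible affine maps of $\mathbb R^2$.

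**Lemma 1.** *If $z_1,\dots,z_n$ have level at most $e$ for some flags, then $\phi$ has rank at most $d_e(\phi)$ on $\{gz_1,\dots,gz_n\}$ for almost every $g\in\mathcal G$.*

*Proof.* We first show that $(z_1,\dots,z_n)$ is a limit of tuples $(P(\xi_1),\dots,P(\xi_n))$. In each view use affine coordinates $(u,v)$ in which the flag is the origin on the line $v=0$. Choose $3V$ linear forms $\alpha_i,\beta_i,\gamma_i$ on $\mathbb R^{e+1}$, any $e+1$ of them independent. Let $P_i^\epsilon$ have rows $\epsilon\alpha_i,\epsilon^2\beta_i,\gamma_i$.

Given $z=((u_i,v_i))_i$ of level at most $e$, impose on $\xi$ the equations
$$\gamma_i=\epsilon\alpha_i/u_i\ \ \text{(views of level 1)},\qquad \gamma_i=\epsilon^2\beta_i/v_i,\ \ \alpha_i=\epsilon u_i\beta_i/v_i\ \ \text{(views of level 2)}.$$
At $\epsilon=0$ these are at most $e$ independent equations. They have a solution $\xi^0$ at which all the remaining forms are nonzero, and there are solutions $\xi^\epsilon\to\xi^0$. The $i$th image of $\xi^\epsilon$ tends to the origin at level 0, equals $(u_i,\epsilon u_i\beta_i/\alpha_i)$ at level 1, and equals $(u_i,v_i)$ at level 2. Thus $P^\epsilon(\xi^\epsilon)\to z$, with the same $P^\epsilon$ for every $z$.

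For almost every $(P,\xi_1,\dots,\xi_n)$, the rank on $\{P(\xi_j)\}_j$ is at most $d_e(\phi)$. The maps $P\mapsto gP$ preserve null sets. By Fubini's theorem, the conclusion of the lemma therefore holds for $(P(\xi_j))_j$ for almost every $(P,\xi_1,\dots,\xi_n)$. In particular it holds along a sequence of tuples $(z_j^m)_j\to(z_j)_j$.

Write $z_j^m=\tau_{j}^mz_j$, with translations $\tau_j^m$ tending to the identity. By Lusin's theorem, the functions $g\mapsto\phi(g\tau_j^mz_j)$ converge to $g\mapsto\phi(gz_j)$ in measure on compact subsets of $\mathcal G$. A subsequence converges almost everywhere for all $j$, and the vanishing of minors passes to the limit. □

Let $\Pi$ be the set of two-element subsets of $\mathbb Q$. We regard each $a\in\mathbb Q$ as a line, and $\{a,b\}$ as the point where two lines meet. An *array* is a map $\psi$ from $\Pi^V$ to a finite-dimensional vector space over some field. It is *homogeneous* if its rank on any set is unchanged when an increasing bijection of $\mathbb Q$ is applied in any one view.

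In each view take the flag consisting of a line $b$ and a point $\{a,b\}$ with $a<b$. Let $\rho_e(\psi)$ be the rank on the elements of level at most $e$. For a homogeneous array this does not depend on the choice of flags.

**Lemma 2.** *If $\phi$ is nondegenerate, there is a homogeneous array of total rank $D$ with $\rho_e(\psi)\le d_e(\phi)$.*

*Proof.* Consider arrangements of $n$ numbered lines in each view, in general position and with all vertices in the respective $\Omega_i$. They form a nonempty open set. Draw one from a density. A *grid point* $z$ consists of one vertex from each view. Assign to it the vector $\phi(z)a_z$, where the $a_z\in\mathbb R^K$ are independent standard Gaussians. Almost surely the following two properties hold.

(i) Any $D$ grid points, no two of which use a common line, have independent vectors. Indeed, these points have a joint density, and by (1) and Fubini's theorem each vector avoids the span of the previous ones.

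(ii) For all flags formed from the arrangement, the grid points of level at most $e$ have rank at most $d_e(\phi)$. Indeed, let $\mathcal N$ be the set of arrangements for which $\phi$ violates this. By Lemma 1, $\{g:g\mathcal A\in\mathcal N\}$ is null for every arrangement $\mathcal A$. By Fubini's theorem, $\mathcal N$ is null.

Fix $m$. If $n$ is large, the product Ramsey theorem [12] gives $m$ lines in each view on whose grid the rank of any set of at most $D$ points depends only on the relative order, in each view, of the lines involved. Relabel these lines by the first $m$ rationals of a fixed enumeration, preserving their order.

Take an ultraproduct of these finite arrays along a nonprincipal ultrafilter in $m$. The result is an array with values in $\mathbb F^D$, where $\mathbb F$ is an ultrapower of $\mathbb R$. Its rank on a finite set is the ultralimit of the corresponding ranks. Every rank is attained on a subset of at most $D$ elements, so the array is homogeneous. It inherits (i) and (ii). □

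### 3.2. One view

Let $\psi$ be a homogeneous array of rank $D\ge1$, where we now allow $V\ge1$. For $w\in\Pi$, let $W(w)$ be the span of the slice $\psi(w,\cdot)$. The *increments* of a sequence $w_1,w_2,\dots$ are
$$\delta_j=\dim\sum_{l\le j}W(w_l)-\dim\sum_{l<j}W(w_l).$$
The next lemma plays the role that Green's theorem [9] plays for polynomials on a plane.

**Lemma 3.** *There is a finite sequence with $\sum_j\delta_j=D$ and $\delta_1=\max_j\delta_j$ that has the following properties. It starts at the marked point. Its first $2D$ terms lie on the flag line, and their spaces $W$ span those of the whole line. For every integer $u\ge1$, the counts*
$$m_u=\#\{j:\delta_j\ge u\},\qquad r_u=\#\{j\le 2D:\delta_j\ge u\}$$
*satisfy $m_u\le r_u(r_u+1)/2$.*

*Proof.* We identify a point with its space $W$. Call $\{a,b\}$ a *left* point of the line $a$ if $b<a$, and a *right* point if $b>a$. Let $\Lambda(a)$ be the span of all points of $a$.

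Some $D$ left points of $a$ span all its left points, so by homogeneity any $D$ of them do. The same holds on the right. Likewise, any $D$ lines span everything.

For $i=1,\dots,D$ in turn, list the points $\{i,i-\frac1{j+2}\}$ for $j=1,\dots,D$, and then the points $\{i,i+\frac1{j+2}\}$ for $j=1,\dots,D$. Take line 1 and the first listed point as the flag. All the spaces $W(w)$ have the same dimension, so only the last assertion needs proof.

Put $E_i=\Lambda(1)+\dots+\Lambda(i-1)$. Let $R_i(p,q)$ be the dimension spanned by $E_i$ together with $p$ left and $q$ right points of one line, where all labels in these points exceed $i-1$. This is well defined by homogeneity. The increments on line $i$ are
$$\delta^-(i,j)=R_i(j,0)-R_i(j-1,0),\qquad \delta^+(i,j)=R_i(D,j)-R_i(D,j-1).$$
They vanish for $j>D$, and they are nonincreasing in $j$ by submodularity of dimension. We claim that
$$\delta^\pm(i+1,j)\le\delta^\pm(i,j+1). \tag{3}$$

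Fix $p,q$. For integers $m,n\ge i$, let $X_m=E_i+\Lambda(m)$. Let $Y_n$ be spanned by the points $\{n,n-\frac1{l+2}\}$ for $1\le l\le p$ and $\{n,n+\frac1{l+2}\}$ for $1\le l\le q$. Then $\dim(X_m+Y_n)$ equals $s=R_{i+1}(p,q)$ whenever $m<n$, and equals a constant $s'$ whenever $m>n$.

We show that $s=s'$, using a standard argument from model-theoretic stability. Suppose $s<s'$. Represent $X_m,Y_n$ by $D\times D$ generating matrices, and let $x_m,y_n$ list all their minors, including the empty one. By Laplace expansion, the vector of $s'\times s'$ minors of $[X_m\ Y_n]$ is a fixed bilinear function of $(x_m,y_n)$. It vanishes for $m<n$ and not for $m>n$. Hence $x_{n+1}\notin\operatorname{Span}\{x_m:m<n\}$ for every $n$, which is impossible in finite dimension. If $s>s'$, exchange the roles of $x$ and $y$.

The increments $\delta^\pm(i+1,j)$ may therefore be computed on line $n$ modulo $X_m$, for either order of $m$ and $n$. Replacing $X_m$ by its subspace $E_i+W(\{m,n\})$ can only increase an increment. The point $\{m,n\}$ is one more left point of $n$ if $m<n$, and one more right point if $m>n$. These two choices give the two cases of (3).

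Let $n_i^\pm$ count the $j$ with $\delta^\pm(i,j)\ge u$. By (3) and monotonicity in $j$, each sequence $(n_i^\pm)_i$ decreases strictly until it reaches zero, and then stays zero. Since $r_u=n_1^-+n_1^+$,
$$m_u\le\binom{n_1^-+1}{2}+\binom{n_1^++1}{2}\le\binom{r_u+1}{2}.\qquad\square$$

### 3.3. Several views

Let $p_x(t)=1+xt+\frac{x(x+1)}2t^2$, so that $p_x(1)=T(x)$. For any integer $e$, let $h_e(k_1,\dots,k_V)$ be the sum of the coefficients of degree at most $e$ in $\prod_ip_{k_i}(t)$. Since $p_k(t)\equiv(1-t)^{-k}-\binom{k+2}{3}t^3 \pmod{t^4}$, we have
$$h_e(k,\dots,k)=B_e(k)\qquad(e=2,3). \tag{4}$$
The following inequality resembles the comparison of unequal with equal components in reliability theory [13].

**Lemma 4.** *If $k,k_i\ge0$ and $\prod_iT(k_i)=T(k)^V$, then $h_e(k_1,\dots,k_V)\ge h_e(k,\dots,k)$. For $e\in\{2,3\}$ the inequality is strict unless all $k_i=k$.*

*Proof.* For two variables put $s=k_1+k_2+2$, $q=(k_1+1)(k_2+1)$ and $C=T(k_1)T(k_2)$. Then $4C=q(q+s+1)$, and
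$$h_0=1,\quad h_1=s-1,\quad h_2=\frac{s(s-1)}2,\quad h_3=2C-\frac{q(q+1)}2,\quad h_e=C\ \ (e\ge4).$$
The function $\log T$ is increasing and strictly concave. Moving $k_1,k_2$ toward each other with $C$ fixed thus strictly decreases $s$, and so increases $q$. Hence $h_1,h_2,h_3$ strictly decrease.

With more variables, $h_e=\sum_{j\ge0}a_jh_{e-j}(k_1,k_2)$, where $a_0=1$ and the $a_j\ge0$ depend only on the other variables. Take one variable below $k$ and one above, and move them in this way until one reaches $k$. Repeating this step proves the lemma. □

The next lemma is an inequality of Kruskal–Katona type for arrays; compare the multidimensional shadow bound for set systems in [14]. An *axis line* is a set in which one view runs over the points of a line while the other views are fixed.

**Lemma 5.** *A homogeneous array of rank $D=T(k)^V$, with $V\ge1$ and $k\ge0$, has $\rho_e\ge h_e(k,\dots,k)$ for every integer $e$. If equality holds with $V\ge2$, $k>0$ and $e\in\{2,3\}$, then $k$ is an integer and every axis line has rank at most $k+1$.*

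*Proof.* Use the sequence of Lemma 3. For $V=1$ the increments are 0 or 1. Thus $\rho_0=1$, $\rho_1=r_1\ge k+1$ and $\rho_2=D$, as required.

Let $V\ge2$. For an integer $v\ge1$, define $y_v\ge0$ by $T(y_v)^{V-1}=v$. Put $\bar h_j(v)=h_j(y_v,\dots,y_v)$, with $V-1$ arguments, and $\bar h_j(0)=0$. Let $f_j=\bar h_j-\bar h_{j-1}$. For $v\ge1$, $f_j(v)$ is the coefficient of $t^j$ in $p_{y_v}^{V-1}$, so $f_j$ is nondecreasing. Write $\nabla f(u)=f(u)-f(u-1)$.

The slice $\psi(w_j,\cdot)$, taken modulo $\sum_{l<j}W(w_l)$, is a homogeneous array of rank $\delta_j$ in $V-1$ views. If $w_j$ has level $\lambda$, the elements of this slice of level at most $e-\lambda$ count toward $\rho_e$. Contributions from successive quotients add. By induction,
$$\begin{aligned}\rho_e&\ge \bar h_e(\delta_1)+\sum_{2\le j\le2D}\bar h_{e-1}(\delta_j)+\sum_{j>2D}\bar h_{e-2}(\delta_j)\\&=\sum_{u=1}^{\delta_1}\Big[m_u\nabla\bar h_{e-2}(u)+r_u\nabla f_{e-1}(u)+\nabla f_e(u)\Big].\end{aligned} \tag{5}$$

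Let $\tau(m)=(\sqrt{8m+1}-1)/2$, so that $\tau(T(x))=x+1$. Lemma 3 gives $r_u\ge\tau(m_u)$. The $u$th term of (5) is therefore at least $c_u(m_u)$, where
$$c_u(m)=m\nabla\bar h_{e-2}(u)+\tau(m)\nabla f_{e-1}(u)+1_{m>0}\nabla f_e(u).$$
Each $c_u$ is concave on $[0,\infty)$ and vanishes at 0.

For $1\le v\le\delta_1$ put $\theta_v=v(m_v-m_{v+1})/D$. These weights are nonnegative and sum to 1, because $\sum_um_u=D$. Moreover $m_u=\sum_{v\ge u}\theta_vD/v$. Since $v\le D$, we can define $x_v\ge0$ by $T(x_v)=D/v$. Jensen's inequality gives
$$\begin{aligned}\rho_e\ge\sum_v\theta_v\sum_{u\le v}c_u(D/v)&=\sum_v\theta_v\Big[T(x_v)\bar h_{e-2}(v)+(x_v+1)f_{e-1}(v)+f_e(v)\Big]\\&=\sum_v\theta_v\,h_e(x_v,y_v,\dots,y_v).\end{aligned}$$
By Lemma 4 this is at least $h_e(k,\dots,k)$.

Now suppose that equality holds as in the statement, and write $T=T(k)$. By Lemma 4, $\theta_v>0$ only for $v=T^{V-1}$. So there are exactly $T$ nonzero increments, all equal to $T^{V-1}$. If $r$ of them occur among the first $2D$, then replacing $r_u$ by $\tau(m_u)$ lost $(r-k-1)f_{e-1}(T^{V-1})$. The second factor is positive, so $r=k+1$. Thus $k$ is an integer, and $\dim\Lambda(a)=(k+1)T^{V-1}$ for every line $a$.

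For $V=2$, exchanging the views gives $T$ points $y$ whose slices $\psi(\cdot,y)$ have independent spans. The $T$ axis lines $a\times\{y\}$ then have independent spans of equal dimension inside $\Lambda(a)$. Each therefore has rank at most $k+1$.

For $V\ge3$, equality in (5) forces equality for the slice $\psi(w_1,\cdot)$, and induction bounds its axis lines. In both cases, homogeneity and permutation of the views cover all axis lines. □

*Proof of Proposition 2.* Apply Lemma 5 to the array of Lemma 2 and use (4). □

## 4. Analytic embeddings: uniqueness and robustness

Throughout this section $\phi$ is nondegenerate and real-analytic on $\Omega$, and $D=T(k)^V$. The results also apply to a piecewise analytic embedding once $\Omega$ is shrunk into one piece.

### 4.1. Almost every model

The proof of Lemma 1 uses nearly singular models. For analytic embeddings, excluding such models does not help.

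**Proposition 3.** *For almost every $P$, the map $\phi\circ P$ has rank at least $B_e(k)$ on every nonempty open set of scene points that $P$ maps into $\Omega$.*

*Proof.* Let $J(P,\xi)$ be the dimension spanned by the columns of all derivatives of $\phi\circ P$ at $\xi$, including order zero. It equals the rank on any connected open neighborhood of $\xi$ mapped into $\Omega$.

Changing the signs of the $P_i$, we may assume $(P_i\xi)_3>0$. The pairs $(P,\xi)$ with this property and with $P(\xi)\in\Omega$ form an open set. It is connected, because its fibers over $\xi\ne0$ are nonempty and convex. So $J$ equals its maximum $J^*$ almost everywhere, and by Fubini's theorem it suffices to show $J^*\ge B_e(k)$.

Fix $z_0\in\Omega$. Choose a basis for the span of the $D$ row functions of $\phi$ whose lowest-order homogeneous Taylor terms at $z_0$ are independent. These terms form a nondegenerate polynomial embedding $\phi_0$. For suitable invertible matrices $A_\epsilon$, we have $\phi_0(z)=\lim_{\epsilon\to0}A_\epsilon\phi(z_0+\epsilon z)$.

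Given $P$, take a ball of scene points with bounded image. For small $\epsilon$, the map $\xi\mapsto z_0+\epsilon P(\xi)$ is a model that sends this ball into $\Omega$. In the limit, $\phi_0\circ P$ has rank at most $J^*$ on the ball. Being rational, it has rank at most $J^*$ on its whole domain. Proposition 2 gives $J^*\ge d_e(\phi_0)\ge B_e(k)$. □

### 4.2. Uniqueness

The one-view case of the next lemma is a form of Bompiani's classical characterization of Veronese varieties; see [15].

**Lemma 6.** *Let $V,k\ge1$ be integers and $T=T(k)$. Suppose an analytic vector-valued map $\psi$ on $\Omega$ has rank at most $k+1$ on every axis line. Then its total rank is at most $T^V$. In case of equality, $\psi=\mu A\sigma_k$ for an analytic scalar function $\mu$ and an injective matrix $A$.*

*Proof.* Let $V=1$, and let $U$ be the space of functions $b^\top\psi$. Independent analytic functions have a nonzero Wronskian. So for almost every point and direction, the derivatives of $\psi$ of order at most $k$ span its values on the corresponding line. For almost every $x$, a function in $U$ with zero $k$-jet at $x$ therefore vanishes on almost every line through $x$, and hence identically. This gives $\dim U\le T$.

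Suppose $\dim U=T$. Then the $k$-jet map at such an $x$ is bijective on $U$. For a form $q$ of degree $k$ in coordinates centered at $x$, let $f_q\in U$ have $k$-jet $q$. On a line through $x$, the restriction of $U$ has dimension at most $k+1$ and realizes every vanishing order $0,\dots,k$. Its elements of order at least $k$ are thus multiples of one function of order exactly $k$. It follows that $q'f_q=qf_{q'}$ for all $q,q'$. Taking $k$th powers of the two coordinates gives $f_q=\mu_xq$, with $\mu_x$ analytic and $\mu_x(x)=1$.

Let $x'$ be another such point, and let $\ell\neq0$ be an affine function vanishing at $x$ and $x'$. The functions $\mu_{x'}\ell^k$ and $\mu_{x'}(x)\mu_x\ell^k$ lie in $U$ and have the same $k$-jet at $x$. So $\mu_{x'}$ is a nonzero multiple of $\mu_x$. Forms of degree $k$ centered at the various $x'$ span all polynomials of degree at most $k$. This proves the case $V=1$.

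For $V\ge2$ write $z=(x,y)$, with $x$ in the first view. For generic $x_1,\dots,x_T$, the vectors $\psi(x_j,y)$ span the values of $\psi(\cdot,y)$ for almost every $y$. The total span is therefore the sum of the spans of the $\psi(x_j,\cdot)$. By induction its dimension is at most $T^V$.

In case of equality this sum is direct. By induction, $\psi(x_j,y)=\mu_j(y)A_j\sigma_k(y)$, with $[A_1\cdots A_T]$ injective. Hence
$$\psi(x,y)=\sum_j\lambda_j(x,y)A_j\sigma_k(y)$$
with analytic coefficients $\lambda_j$. Let $L_j$ be the Lagrange polynomials of degree at most $k$ for the nodes $x_j$. The one-view case, applied to $\psi(\cdot,y)$, gives
$$\lambda_j/\lambda_1=c_j(y)L_j(x)/L_1(x)$$
on a small open box, for some functions $c_j$.

For fixed generic $x$, the map $\psi(x,\cdot)$ has rank at most $T^{V-1}$. So multiplication by $c_j$ preserves the span of the entries of $\sigma_k(y)$. All powers of $c_j$ are then polynomials of bounded degree, and $c_j$ is constant. Thus $\psi=\mu A\sigma_k$ on the box, where $A$ is injective because the rank is $T^V$. Since $\sigma_k$ has an entry equal to 1, $\mu$ is a linear combination of the entries of $\psi$. The identity extends to $\Omega$ by analyticity. □

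**Proposition 4.** *Let $D>1$ and $e\in\{2,3\}$. A nondegenerate analytic embedding has $d_e(\phi)=B_e(k)$ if and only if $k$ is an integer and*
$$\phi(z)=A\,\sigma_k(z)\,\mu(z)^\top$$
*for an invertible matrix $A$ and an analytic map $\mu:\Omega\to\mathbb R^K$.*

*Proof.* Sufficiency follows from Propositions 1 and 2.

For necessity, fix a view and let $r$ be the largest rank of $\phi$ on its axis lines. These axis lines, each with $r$ points of $\Omega$ on it, form a connected analytic manifold. In the construction of Lemma 2, any $r$ grid points on such a line therefore have independent vectors almost surely. The resulting array inherits this property, and it satisfies $\rho_e=B_e(k)$. By Lemma 5, $k$ is an integer and $r\le k+1$.

By interpolation at $D$ generic points, choose a polynomial map $a:\Omega\to\mathbb R^K$ such that $\psi=\phi a$ has rank $D$. Lemma 6 gives $\psi=\mu_0A\sigma_k$. If $\mu_0(z)\ne0$, then $\psi$ already has rank $k+1$ on each axis line through $z$. The columns of $\phi(z)$ therefore lie in the span of $A\sigma_k$ on each such line. For two lines in different views, the tensor structure of $\sigma_k$ shows that these spans meet only in the multiples of $A\sigma_k(z)$. This gives the formula almost everywhere, and hence everywhere, with $\mu^\top$ a row of $A^{-1}\phi$. □

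In particular, the epipolar embedding is the only nondegenerate analytic embedding in $\mathbb R^9$ that gives almost every homography a three-dimensional nullspace, up to a linear map, rescaling and repetition of columns.

### 4.3. Tolerance to mismatches

Tyler's iteration is $\Sigma\leftarrow\sum_xxx^\top/(x^\top\Sigma^{-1}x)$, normalized to trace 1. We use two facts from [3, §1.2].

1. Suppose each proper subspace of dimension $j\ge1$ contains a fraction less than $j/D$ of the data. Then the iteration converges to a positive definite matrix.
2. Suppose a subspace $\mathcal S$ of dimension $d$ contains a fraction greater than $d/D$. Suppose also that the points in $\mathcal S$, and the projections of the other points onto $\mathcal S^\perp$, are in general position in those spaces. Then the iteration converges to a matrix with range $\mathcal S$.

**Proposition 5.** *Let $\phi$ be nondegenerate and analytic with $K=1$. Independently draw $N\ge D$ inliers from a density on a connected open set of scene points that $P$ maps into $\Omega$, and $M\ge D$ mismatches from a density on $\Omega$. For almost every $P$, the following hold almost surely.*

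*If $N/(N+M)<B_e(k)/D$, the limit of Tyler's iteration has no nullspace. If $\phi=\sigma_k$ and $N/(N+M)>B_e(k)/D$, its range is the inlier subspace.*

*Proof.* The scene set spans a subspace $\mathcal S$ of dimension $d\ge B_e(k)$ by Proposition 3, with equality for $\sigma_k$ by Proposition 1. By analyticity and (1), any set of at most $D$ data vectors that includes at most $d$ inliers is almost surely independent. The second claim follows from fact 2.

For the first claim, consider a proper subspace of dimension $j\ge1$. If it does not contain $\mathcal S$, it holds at most $j$ points, which is a fraction less than $j/D$. Otherwise it holds at most $N+j-d$ points. The quantity $\frac{N+j-d}{N+M}-\frac jD$ is negative at $j=d$ and decreasing in $j$. So fact 1 applies. □

In this setting, (2) gives the least ambient dimension in which Tyler's estimator can recover the model exactly at inlier fraction $\eta$. As $\eta\to0$, it is asymptotic to the following values.

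| | 2 views | 3 views |
|---|---|---|
| Homography | $16/\eta^2$ | $27/\eta^{3/2}$ |
| Rigid body | $64/\eta^4$ | $128/\eta^2$ |

## 5. Discussion

For two views, the passage from homographic to epipolar embeddings in [1] already reaches the least inlier dimension possible in $\mathbb R^9$. For three views, a single tensor-product vector per correspondence lowers the dimension from 21 to 10 for homographies and from 26 to 17 for rigid scenes. No nondegenerate measurable embedding in $\mathbb R^{27}$ does better.

The bounds concern embeddings of point coordinates, fixed before the data are seen, for the full family of projective models. Smaller families can allow smaller dimensions. For example, under calibrated pure rotation, stacking the two unit bearing vectors gives $d=3$ in $\mathbb R^6$. Proposition 5 assumes noiseless inliers and mismatches with a density, which excludes triples in which two of the points are correctly matched. We have run no experiments, and the accuracy of DPCP on the optimal embeddings under noise remains to be studied.
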